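\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp Convergence Threshold for the Directed Physarum Model\\ with Varying Reactivities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-uniform directed Physarum dynamics $\dot x_i=d_i(q_i(x)-x_i)$ is a method for minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, where $c>0$. The convergence theorem of Facca, Karrenbauer, Kolev and Mehlhorn assumes that the reactivities $d_i$ are constants.

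We let them vary with time and capacity, $d_i=g_i(t)h_i(x_i)$, and determine how fast they may vary. If no $g_i$ decreases at a relative rate above $\dmin/2$, then every trajectory converges exponentially fast to a single feasible point. The constant $1/2$ is best possible: for every larger constant there is a linear program with a periodic orbit that does not approach the feasible set. The limit is optimal for every nondegenerate program. For arbitrary programs, we characterize the reactivities of the optimal variables that guarantee an optimal limit.
\end{abstract}

\section{Introduction}

The slime mold \emph{Physarum polycephalum}, when spread over a maze with two food sources, contracts to a shortest route between them~\cite{NYT}. The differential equations proposed for this behavior~\cite{TKN} have a directed variant that applies to every \emph{positive linear program}
\begin{equation}\label{LP}
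\text{minimize } c^Tx \text{ subject to } Ax=b,\ x\ge0,
\end{equation}
with $c\in\R^m_{>0}$, $A\in\R^{n\times m}$ and $b\in\R^n$. We always assume that $A$ has rank $n$, that $b\ne0$, and that the feasible set $F$ is non-empty. Let $I$ be the set of indices that are positive in some optimal solution, and fix an optimal solution $x^*$ with support $I$. For $x\in G:=\R^m_{>0}$, let $q(x)$ be the minimizer of the energy $\sum_ic_if_i^2/x_i$ subject to $Af=b$. The \emph{non-uniform directed dynamics} is
\begin{equation}\label{dyn}
\dot x_i=d_i\,(q_i(x)-x_i),\qquad x(0)\in G.
\end{equation}
The factor $d_i$ is the \emph{reactivity} of the $i$-th variable. Our starting point is the main theorem of Facca, Karrenbauer, Kolev and Mehlhorn.

\begin{theorem}[\cite{FKKM}]\label{old}
If the $d_i$ are positive constants, then \eqref{dyn} has a solution $x:[0,\infty)\to G$. It satisfies $\inf_tx_i(t)>0$ for $i\in I$, $\dist(x(t),F)\to0$, and $c^Tx(t)\to c^Tx^*$.
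\end{theorem}

In this paper the reactivities have the form
\[ d_i=g_i(t)\,h_i(x_i). \]
The functions $g_i$ and $h_i$ are Lipschitz on $[0,\infty)$, with arbitrary Lipschitz constants, and are bounded above and below by positive constants. Let $\dmin$ and $\dmax$ be the infimum and the supremum of $g_i(t)h_i(y)$ over all $i$, $t$ and $y$. We call the reactivities \emph{$\theta$-admissible} if
\[ \dot g_i(t)\ge-\theta\,\dmin\,g_i(t)\qquad\text{for all $i$ and almost all $t$.} \]
This condition does not involve $A$, $b$ or $c$, and it does not depend on the unit of time. It places no upper limit on $\dot g_i$ or on $\dmax/\dmin$.

Two more notions are needed. The program is \emph{nondegenerate} if, for every $f\in F$, the columns of $A$ in $\supp(f)$ span $\R^n$. For given $A$ this holds for all $b$ outside finitely many hyperplanes. Next, write $\mean{f}=\liminf_{T\to\infty}\frac1T\int_0^Tf\,dt$. A family $(g_1,\dots,g_k)$ is \emph{unbalanced} if there are bounded measurable functions $\phi_1,\dots,\phi_k$ with
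\begin{equation}\label{unbal}
\phi_1+\dots+\phi_k=0\qquad\text{and}\qquad\mean{g_i\phi_i}>0\ \text{ for all }i,
\end{equation}
and \emph{balanced} otherwise. For instance, a family is balanced if the ratios $g_i/g_j$ converge, or if $\dot g_i\ge-g_i/(1+t)$ for all $i$ (Lemma~\ref{criteria}).

\begin{theorem}\label{main}
Let the reactivities be $\frac12$-admissible. Then, for every program \eqref{LP} and every $x(0)\in G$, the dynamics \eqref{dyn} has a unique solution $x:[0,\infty)\to G$, and the following hold.
\begin{enumerate}
\item There are $x^\infty\in F$ and $K,\rho>0$ such that $\norm{x(t)-x^\infty}\le Ke^{-\rho t}$ for all $t$.
\item If the program is nondegenerate, or if $(g_i)_{i\in I}$ is balanced, then $x^\infty$ is optimal and $\supp(x^\infty)=I$. In particular, all conclusions of Theorem~\ref{old} hold.
\end{enumerate}
\end{theorem}

Constant $g_i$ are admissible and balanced. Thus Theorem~\ref{main} contains Theorem~\ref{old}, as well as its extension to capacity-dependent reactivities $h_i(x_i)$. The constants $K$ and $\rho$ depend on the instance and the initial point, and we do not estimate them. Both hypotheses on the $g_i$ are sharp.

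\begin{theorem}\label{sharp}
\mbox{}
\begin{enumerate}
\item For every $\theta>\frac12$ there are a program \eqref{LP} and smooth periodic $\theta$-admissible reactivities $d_i=g_i(t)$ for which \eqref{dyn} has a non-constant periodic solution in $G$ with $\limsup_{t\to\infty}\dist(x(t),F)>0$.
\item Let $(g_i,h_i)_{i\le k}$ be $\frac12$-admissible, with $(g_1,\dots,g_k)$ unbalanced. Then there is a program \eqref{LP} with $I=\{1,\dots,k\}$, together with a $\frac12$-admissible extension of these reactivities to the other variables, for which some solution in $G$ converges to a point of cost $2c^Tx^*$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{main} needs a new Lyapunov function, even when the $d_i$ are constant. The function used in~\cite{FKKM} is $\sum_i(c_i/d_i)(2x_i-x_i^*\ln x_i)$. The proof that it decreases \cite[Theorem~5]{FKKM} uses $c^Tx\ge c^Tx^*$, which can fail for infeasible $x$. Indeed, for $m=n=1$ and $A=b=c=d_1=1$ its derivative is $(2-1/x)(1-x)$, which is positive for $\frac12<x<1$. We do not rely on Theorem~\ref{old}, so our argument also supplies a proof of it. We use
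\begin{equation}\label{V}
V=c^Tx+u^T(b-Ax)-\sum_ic_iH_i .
\end{equation}
This is the Lagrangian of \eqref{LP}, evaluated at a discounted average $u$ of the \emph{future} electrical potentials, minus one non-negative correction $H_i$ per variable.

Section~\ref{background} describes the model and earlier work. Section~\ref{existence} establishes global existence, Section~\ref{lyapunov} treats the function \eqref{V}, and Section~\ref{together} derives Theorem~\ref{main}. Section~\ref{approach} discusses balanced families and proves the second part of Theorem~\ref{sharp}. Section~\ref{periodic} constructs the periodic orbit.

\section{Biological Background and Related Work}\label{background}

Tero, Kobayashi and Nakagaki~\cite{TKN} view the mold as a network of tubes. Tube $e$ has length $c_e$ and capacity $x_e$, carries an electrical flow $q_e$, and adapts according to $\dot x_e=|q_e|-x_e$. This \emph{undirected} dynamics finds shortest paths~\cite{BMV}. Unequal reactivities originate in experiments with uneven lighting~\cite{NIU}. In our setting, $g_i$ may be read as a changing environment, and $h_i$ as the effect of the thickness of a tube on its speed of adaptation.

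Varying reactivities were studied for the undirected dynamics by Karrenbauer, Kolev and Mehlhorn~\cite{KKM}. Assuming that basic solutions have distinct costs, they prove convergence to a fixed point for all Lipschitz reactivities that are bounded above and away from zero. They prove optimality of the limit when the reactivities are non-decreasing functions of time \cite[Theorem~4]{KKM}. Theorem~\ref{sharp} shows that the directed dynamics behaves differently, since it can fail to converge at all. Our use of Fact~\ref{parts} below adapts their argument for monotone reactivities.

For the directed dynamics with all $d_i=1$, Ito et al.~\cite{IJNT} proved exponential convergence on networks, and \cite{JZ,SV} treated positive linear programs. Time bounds and discretizations appear in~\cite{SV,Bon,BBKKM}. Convergence for constant unequal $d_i$ was claimed for shortest paths in~\cite{BBDKM}, withdrawn in an erratum, and then stated for linear programs in~\cite{FKKM}. We know of no earlier convergence theorem for the directed dynamics with varying reactivities.

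Several of our ideas have precedents in control theory. Averaging over the future is a non-causal multiplier in the sense of Zames and Falb~\cite{ZF}. Multipliers were combined with bounds on the logarithmic derivative of a time-varying gain in~\cite{FZ,ST}. Section~\ref{periodic} is inspired by converse results in that field, which produce counterexamples from time shifts, convexity and periodic signals~\cite{MT,SC,KS}. The passage from finite to exponentially small dissipation is the usual Polyak--\L ojasiewicz argument~\cite{Pol}. No theorem from these papers is needed below.

\section{Existence of a Solution}\label{existence}

Throughout, $K$ denotes a positive constant that may change from line to line. It may depend on the program, the reactivities and $x(0)$, but never on a time parameter. Statements about derivatives of Lipschitz functions hold almost everywhere.

Let $x\in G$ and $R=\diag(c_i/x_i)$, and let $A_i$ be the $i$-th column of $A$. The vector $q=q(x)$ is characterized by $Aq=b$ and $Rq=A^Tp$ for some $p$. The \emph{potential} $p$ equals $(AR^{-1}A^T)^{-1}b$. Define the \emph{slacks} and the \emph{dissipation} by
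\[ s_i=1-\frac{A_i^Tp}{c_i}=1-\frac{q_i}{x_i},\qquad \Delta=\sum_ic_ix_is_i^2 . \]
We have $b^Tp=q^TRq=\sum_ic_ix_i(1-s_i)^2$. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{energy}
0<b^Tp=c^Tx+2c^T(q-x)+\Delta\le2c^Tx+2\Delta,\qquad \sum_ic_i|q_i-x_i|\le\sqrt{c^Tx\cdot\Delta}.
\end{equation}
The next lemma is an instance of the known boundedness of weighted least squares solutions; see Stewart~\cite{Ste}. We include a proof.

\begin{lemma}\label{bounds}
There is a constant $\beta$ such that $\norm{q}\le\beta$ and $\norm{p}\le\beta\,b^Tp$ for all $x\in G$.
\end{lemma}
\begin{proof}
Fix an affine subspace of $\R^m$, and consider the minimizers of $\sum_iw_if_i^2$ over it for all $w>0$. These form a bounded set. Otherwise there is a sequence of minimizers with $\norm f\to\infty$ and $f/\norm f\to e$, where $e\neq0$ is a direction of the subspace. Optimality gives $\sum_iw_if_ie_i=0$. But eventually $f_ie_i>0$ for all $i\in\supp(e)$, a contradiction.

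The subspace $\{f:Af=b\}$ gives the first bound. For the second, $A^Tp/b^Tp$ minimizes $f^TR^{-1}f$ over $\{A^Tu:b^Tu=1\}$, because $p^TAR^{-1}A^Tu=b^Tu$ for all $u$. The bound follows as $A^T$ is injective.
\end{proof}

It is convenient to change coordinates. Put $z_i=\int_{x_i}^1\frac{dy}{y\,h_i(y)}$, which lies between two fixed positive multiples of $-\ln x_i$. The inverse map $x_i=\xi_i(z_i)$ is a decreasing bijection from $\R$ to $(0,\infty)$ with $\xi_i'=-\xi_i\,h_i(\xi_i)$. Since $\dot x_i=-d_ix_is_i$, the dynamics becomes
\begin{equation}\label{zdot}
\dot z_i=g_is_i .
\end{equation}

\begin{fact}\label{parts}
Let $\mu$ and $z$ be Lipschitz on $[0,T]$. Suppose that $\mu$ is positive and non-increasing, and that $z\ge z(0)-C$. Then $\int_0^T\mu\dot z\,dt\ge-C\mu(0)$.
\end{fact}

This follows by integrating by parts with the non-negative primitive $z-z(0)+C$.

\begin{theorem}[Existence]\label{exist}
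Suppose $\dot g_i\ge-\lambda g_i$ for all $i$, where $\lambda>0$. Then \eqref{dyn} has a unique solution $x:[0,\infty)\to G$. The solution is bounded, and $\int_0^\infty e^{-\lambda t}\norm{p(t)}\,dt<\infty$.
\end{theorem}
\begin{proof}
The right-hand side of \eqref{dyn} is locally Lipschitz, so there is a unique maximal solution in $G$, defined on some interval $[0,T^*)$. By Lemma~\ref{bounds}, $x_i\le\max(x_i(0),\beta)$. Hence $z_i$ is bounded below. Fact~\ref{parts} with $\mu=e^{-\lambda t}/g_i$ gives $\int_0^Te^{-\lambda t}s_i\,dt\ge-K$ for all $T<T^*$. Since $Ax^*=b$, we have
\begin{equation}\label{bp}
b^Tp=c^Tx^*-\sum_{i\in I}c_ix_i^*s_i .
\end{equation}
Thus $\int_0^{T^*}e^{-\lambda t}b^Tp\,dt<\infty$, and by Lemma~\ref{bounds} the same holds with $\norm p$ in place of $b^Tp$. If $T^*$ were finite, then $z$ would be bounded by \eqref{zdot}. The solution would stay in a compact subset of $G$, contradicting maximality.
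\end{proof}

\section{The Lyapunov Function}\label{lyapunov}

In this section and the next, the reactivities are $\frac12$-admissible. We choose the unit of time so that $\dmin=2$. This does not affect balancedness, and it gives
\begin{equation}\label{normal}
g_i(t)h_i(y)\ge2\qquad\text{and}\qquad\dot g_i\ge-g_i .
\end{equation}
Fix $T>0$ and a terminal value $u(T)\in\R^n$. For $0\le t\le T$ define
\begin{equation}\label{u}
u(t)=e^{t-T}u(T)+\int_t^Te^{t-\tau}p(\tau)\,d\tau,\qquad \sigma_i=1-\frac{A_i^Tu}{c_i}.
\end{equation}
Then $\dot u=u-p$, and therefore $\dot\sigma_i=\sigma_i-s_i$. The corrections in \eqref{V} are
\[ H_i=\int_{z_i}^{w_i}(w_i-r)\,\kappa_i(r)\,dr,\quad\text{where}\quad w_i=z_i+g_i\sigma_i,\quad \kappa_i(r)=\xi_i(r)\,\frac{g_ih_i(\xi_i(r))-1}{g_i^2}. \]
Note that $\kappa_i$ depends on time through $g_i$.

\begin{lemma}\label{H}
For every $i$:
\begin{enumerate}
\item[a)] $\frac12e^{-\dmax|\sigma_i|}\,x_i\sigma_i^2\le H_i\le\frac12\dmax\,e^{\dmax|\sigma_i|}\,x_i\sigma_i^2$,
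\item[b)] $\dot H_i\ge-(d_i-1)\,x_is_i\sigma_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $i$.

a) The substitution $r=z+\tau g\sigma$ gives
\[ H=\sigma^2\int_0^1(1-\tau)\,\xi(r)\,\bigl(gh(\xi(r))-1\bigr)\,d\tau. \]
The last factor lies in $[1,\dmax]$. Also $|\ln\xi(r)-\ln x|\le\dmax|\sigma|$, since $(\ln\xi)'=-h(\xi)$.

b) Let $\gamma=\dot g/g\ge-1$. Then
\[ \dot w=gs+\gamma g\sigma+g(\sigma-s)=(1+\gamma)(w-z). \]
Moreover $\partial_t\kappa=-\gamma\hat\kappa$, where $\hat\kappa=\xi\cdot(gh(\xi)-2)/g^2$. By \eqref{normal}, $0\le\hat\kappa\le\kappa$. Differentiating $H$ yields
\[ \dot H=-\dot z\,(w-z)\,\kappa(z)+\int_{\min(z,w)}^{\max(z,w)}\Bigl[(1+\gamma)\,|w-z|\,\kappa(r)-\gamma\,|w-r|\,\hat\kappa(r)\Bigr]dr. \]
The first term equals $-gs\cdot g\sigma\cdot x(d-1)/g^2=-(d-1)xs\sigma$. It remains to see that the integrand is non-negative. If $-1\le\gamma\le0$, both of its summands are non-negative. If $\gamma>0$, use $|w-r|\,\hat\kappa\le|w-z|\,\kappa$.
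\end{proof}

\begin{theorem}[Lyapunov function]\label{lyap}
For every choice of $T$ and $u(T)$, we have $\dot V\le-\Delta$ on $[0,T]$. Moreover, $\int_0^\infty\Delta\,dt<\infty$.
\end{theorem}
\begin{proof}
We use $b=Aq$, $A_i^T\dot u=-c_i(\sigma_i-s_i)$ and $q_i-x_i=-x_is_i$. They give
\begin{align*}
\frac{d}{dt}\bigl(c^Tx+u^T(b-Ax)\bigr)&=(c-A^Tu)^T\dot x+\dot u^TA(q-x)\\
&=\sum_ic_i\bigl(-d_ix_is_i\sigma_i+(\sigma_i-s_i)x_is_i\bigr)\\
&=-\Delta-\sum_ic_i(d_i-1)x_is_i\sigma_i .
\end{align*}
Lemma~\ref{H}b) now shows $\dot V\le-\Delta$.

Choose $u(T)=0$. Theorem~\ref{exist} with $\lambda=1$ bounds $u(0)$ independently of $T$. As $H_i\ge0$, we get $V(0)\le K$. At time $T$ all $\sigma_i$ equal $1$, so $V(T)\ge-K$ by Lemma~\ref{H}a) and the boundedness of $x$. Hence $\int_0^T\Delta\,dt\le2K$ for all $T$.
\end{proof}

To obtain a rate, we show that the cost of $q$ is within $O(\Delta)$ of a fixed finite set.

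\begin{lemma}\label{loj}
There is a finite set $Z\subset\R$ such that $\dist(c^Tq,Z)\le K\Delta$ for all $x\in G$.
\end{lemma}
\begin{proof}
Call $J\subseteq\{1,\dots,m\}$ \emph{solvable} if some $u^J\in\R^n$ satisfies $A_i^Tu^J=c_i$ for all $i\in J$. Fix one $u^J$ for each solvable $J$, and let $Z$ consist of the numbers $b^Tu^J$.

If $J$ is not solvable, then the vectors $(1-A_i^Tu/c_i)_{i\in J}$, $u\in\R^n$, form an affine subspace that misses the origin. There are finitely many $J$. So there is $\epsilon\in(0,1)$, independent of $x$, such that $J=\{i:|s_i|\le\epsilon\}$ is always solvable. For this $J$,
\[ c^Tq-b^Tu^J=\sum_{i\notin J}(c_i-A_i^Tu^J)\,q_i . \]
For $i\notin J$ we have $|q_i|=x_i|1-s_i|\le2x_is_i^2/\epsilon^2$, and the claim follows.
\end{proof}

\section{Putting it Together}\label{together}

We now prove Theorem~\ref{main}. Existence and uniqueness were shown in Theorem~\ref{exist}. Recall that $x$, $q$ and $\dot x$ are bounded. Since $\Delta$ is integrable, we can fix times $T_j\to\infty$ with $\Delta(T_j)\le1$ and $\Delta(T_j)\to0$.

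\paragraph{The cost converges.}
We have $\dist(c^Tx,Z)^2\le K\Delta$. For $\Delta\le1$ this follows from Lemma~\ref{loj} and \eqref{energy}, and for $\Delta>1$ from boundedness. The left-hand side is therefore an integrable Lipschitz function of $t$, so it tends to zero. As $Z$ is finite and $x$ is continuous, $c^Tx(t)$ converges to some $\omega\in Z$.

By \eqref{energy} there are $t_0$ and $\epsilon>0$ such that $\omega$ is the point of $Z$ nearest to $c^Tq(t)$ whenever $t\ge t_0$ and $\Delta(t)\le\epsilon$. We apply Lemma~\ref{loj} at such times, and the boundedness of $q$ when $\Delta(t)>\epsilon$. This gives
\begin{equation}\label{gap}
|c^Tq(t)-\omega|\le K\Delta(t)\qquad(t\ge t_0).
\end{equation}

\paragraph{The trajectory converges exponentially.}
In \eqref{u} take $T=T_j$ and $u(T)=p(T)$. Lemma~\ref{bounds} and \eqref{energy} give $\norm p\le K(1+\Delta)$. Since $\Delta$ is integrable, $u$ and $\sigma$ are bounded on $[0,T_j]$, uniformly in $j$. Lemma~\ref{H}a) then gives $x_i\sigma_i^2/K\le H_i\le Kx_i\sigma_i^2$. Using $b=Aq$, we rewrite \eqref{V} as
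\[ V=c^Tq+\sum_ic_i\,(x_is_i\sigma_i-H_i). \]
Because $s_i\sigma_i-\sigma_i^2/K\le Ks_i^2/4$, we have $V(t)\le c^Tq(t)+K\Delta(t)$. Because $\sigma(T_j)=s(T_j)$, we have $V(T_j)\ge c^Tq(T_j)-K\Delta(T_j)$. For $t_0\le t\le T_j$, Theorem~\ref{lyap} and \eqref{gap} yield
\[ \int_t^{T_j}\Delta\,d\tau\le V(t)-V(T_j)\le K\bigl(\Delta(t)+\Delta(T_j)\bigr). \]
Let $j\to\infty$. The tail $E(t)=\int_t^\infty\Delta\,d\tau$ then satisfies $E\le-K\dot E$ for $t\ge t_0$. Thus $E(t)\le Ke^{-2\rho t}$ for some $\rho>0$. By \eqref{energy} and Cauchy--Schwarz on intervals of length one,
\begin{equation}\label{length}
\int_t^\infty\norm{q-x}\,d\tau\le K\sum_{l=0}^\infty\sqrt{E(t+l)}\le Ke^{-\rho t}.
\end{equation}
As $\norm{\dot x}\le\dmax\norm{q-x}$, the limit $x^\infty\ge0$ exists and $\norm{x(t)-x^\infty}\le Ke^{-\rho t}$. The residual $Ax-b=A(x-q)$ tends to zero along $T_j$, so $x^\infty\in F$. This proves item~1.

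\paragraph{The limit is optimal.}
Let $S=\supp(x^\infty)$. Since $q$ minimizes energy and $x^\infty$ is feasible, $b^Tp\le\sum_{i\in S}c_i(x_i^\infty)^2/x_i\le K$. So $p$ and $s$ are bounded, by Lemma~\ref{bounds}. Let $\bar p$ be a limit point of the $p(T_j)$. From $\Delta(T_j)\to0$ we obtain
\begin{equation}\label{tight}
A_i^T\bar p=c_i\qquad(i\in S).
\end{equation}
The coordinate $z_i$ converges for $i\in S$. For $i\notin S$ it grows at least linearly, because $x_i\le Ke^{-\rho t}$. By \eqref{zdot},
\begin{equation}\label{means}
\mean{g_is_i}=0\quad(i\in S),\qquad\mean{g_is_i}>0\quad(i\notin S).
\end{equation}

\textbf{Case 1:} The program is nondegenerate. Then $AR^{-1}A^T$ converges to an invertible matrix. Hence $p(t)\to\bar p$, and $s(t)$ has a limit $\bar s$. By \eqref{tight} and \eqref{means}, $\bar s$ vanishes on $S$ and is positive elsewhere. Every $f\in F$ has cost $b^T\bar p+\sum_ic_i\bar s_if_i$. So $f$ is optimal exactly when $\supp(f)\subseteq S$. Thus $x^\infty$ is optimal and $S=I$.

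\textbf{Case 2:} The family $(g_i)_{i\in I}$ is balanced. We first make an observation about \eqref{unbal}.
\begin{quote}
$(*)$ A family is already unbalanced if there are bounded measurable $\phi_i$ with sum zero such that all $\mean{g_i\phi_i}$ are non-negative and one of them, say $\mean{g_j\phi_j}$, is positive.
\end{quote}
To see this, add a small positive constant to each $\phi_i$ with $i\ne j$, and subtract the total from $\phi_j$.

Suppose that $j\in I\setminus S$. Put $\phi_i=c_ix_i^*s_i$ for $i\in I\setminus\{j\}$, and $\phi_j=c_jx_j^*s_j+b^Tp-c^Tx^*$. These functions are bounded, and their sum is zero by \eqref{bp}. From \eqref{energy} and $c^Tx^\infty\ge c^Tx^*$ we get
\[ b^Tp-c^Tx^*\ge c^T(x-x^\infty)+2c^T(q-x). \]
The right-hand side is absolutely integrable by \eqref{length}. Hence \eqref{means} gives $\mean{g_j\phi_j}>0$ and $\mean{g_i\phi_i}\ge0$ for the other $i\in I$. By $(*)$, this contradicts balancedness.

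So $I\subseteq S$, and \eqref{tight} gives $c^Tx^*=b^T\bar p=c^Tx^\infty$. Thus $x^\infty$ is optimal and $S=I$. \qed

\section{Approach to Optimum: Balanced and Unbalanced Reactivities}\label{approach}

We begin with tests for balancedness.

\begin{lemma}\label{criteria}
\mbox{}
\begin{enumerate}
\item[a)] If all ratios $g_i/g_1$ converge as $t\to\infty$, then $(g_1,\dots,g_k)$ is balanced.
\item[b)] If $\dot g_i\ge-g_i/(1+t)$ for all $i$, then $(g_1,\dots,g_k)$ is balanced.
\item[c)] A family with a common period is balanced if and only if all ratios $g_i/g_1$ are constant.
\end{enumerate}
\end{lemma}
\begin{proof}
For a) and b), suppose that \eqref{unbal} holds.

a) Let $g_i/g_1\to r_i>0$. Then $\sum_ig_i\phi_i/r_i\to0$. This contradicts $\mean{\sum_ig_i\phi_i/r_i}\ge\sum_i\mean{g_i\phi_i}/r_i>0$.

b) For small $\epsilon>0$, the functions $\int_0^tg_i(\phi_i-\epsilon)\,d\tau$ are bounded below. Fact~\ref{parts} with $\mu=1/((1+t)g_i)$ gives $\int_0^T(\phi_i-\epsilon)/(1+t)\,dt\ge-K$. Summing over $i$ yields $\epsilon\ln(1+T)\le K$ for all $T$, which is impossible.

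c) Constant ratios are covered by a). Suppose that $g_2/g_1$, say, is not constant. Put $\phi_1=-\phi_2=g_1/\norm{g_1}_2-g_2/\norm{g_2}_2$, with $L^2$-norms over one period, and let the other $\phi_i$ vanish. The strict Cauchy--Schwarz inequality gives $\mean{g_1\phi_1}>0$ and $\mean{g_2\phi_2}>0$. Now apply $(*)$.
\end{proof}

For an unbalanced family, auxiliary variables can move the potential in such a way that all optimal variables die out.

\begin{proof}[Proof of Theorem~\ref{sharp}, item 2]
Normalize time as in \eqref{normal}, and let $\underline h>0$ be a common lower bound of the $h_i$. Take $\phi$ as in \eqref{unbal}, extend it by zero, and convolve it with a smooth kernel of small support. Since the $g_i$ are Lipschitz, this changes $\mean{g_i\phi_i}$ arbitrarily little. Multiplying by a large constant, we obtain a smooth $\psi:[0,\infty)\to\R^k$ such that $\psi,\dot\psi,\ddot\psi$ are bounded and
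\begin{equation}\label{psi}
\one^T\psi=0,\qquad\int_0^tg_i(\psi_i-2)\,d\tau\ge2t/\underline h-K\quad\text{for all $i$ and $t$}.
\end{equation}
For $M>0$, let $B$ be the symmetric $k\times k$ matrix that fixes $\one$ and multiplies the vectors orthogonal to $\one$ by $M$. Consider the following program in non-negative variables $x,y\in\R^k$ and $x_0\in\R$:
\[ \text{minimize }\ \one^Tx+4\cdot\one^Ty+2kx_0\quad\text{subject to}\quad Bx+y+x_0\one=\one . \]
Adding the constraints shows that a feasible point has cost $k+3\cdot\one^Ty+kx_0$. So the only optimum is $(x,y,x_0)=(\one,0,0)$, of cost $k$.

We prescribe a trajectory and then read off the missing reactivities. For $0<\epsilon\le\frac14$ put
\[ x_0=1-2\epsilon e^{-2t},\qquad q_0=1-\epsilon e^{-2t},\qquad\pi=2q_0/x_0\in[2,3],\qquad p=\pi\one-\psi/M. \]
Then $\dot x_0=4(q_0-x_0)$, so we give $x_0$ the reactivity $4$. Choose $\epsilon$ small and $M$ large, so that $p-2\cdot\one$, $\dot p$ and $\ddot p$ are uniformly small.

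For $1\le i\le k$, let $x_i$ solve $\dot x_i=g_ih_i(x_i)(q^x_i-x_i)$ with $q^x_i=x_i(\pi-\psi_i)$ and $x_i(0)=\delta$. Then $\dot z_i=g_i(1-\pi+\psi_i)\ge g_i(\psi_i-2)$. Also $x_i\le e^{-\underline hz_i}$ when $z_i\ge0$. Hence \eqref{psi} shows that $\sup_te^{2t}x_i(t)\to0$ as $\delta\to0$. The functions $\dot x_i/x_i$ are bounded and Lipschitz, uniformly for small $\delta$. Therefore $r=e^{2t}Bq^x/\epsilon$ and its first two derivatives tend to zero uniformly as $\delta\to0$. For small $\delta$ define
\[ q^y=\epsilon e^{-2t}(\one-r),\qquad y_j=4q^y_j/p_j>0. \]
Logarithmic differentiation gives $\dot y_j=d^y_j(t)(q^y_j-y_j)$ with
\[ d^y_j=\frac{2+\dot r_j/(1-r_j)+\dot p_j/p_j}{1-p_j/4}. \]
By our choice of parameters, $d^y_j$ is uniformly close to $4$ and its derivative is uniformly small. So all reactivities satisfy \eqref{normal}.

Finally, $Bq^x+q^y+q_0\one=\one$, and
\[ q^x_i/x_i=(Bp)_i,\qquad4q^y_j/y_j=p_j,\qquad2kq_0/x_0=\one^Tp. \]
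These are the equations $Aq=b$ and $Rq=A^Tp$. Thus $(x,y,x_0)$ solves \eqref{dyn}. It converges to $(0,0,1)$, whose cost is $2k$.
\end{proof}

\section{Beyond the Threshold: A Periodic Example}\label{periodic}

We prove item 1 of Theorem~\ref{sharp}. The plan is to find periodic motions of single variables whose correlations between slack and flow cancel, and then to build a constraint matrix around them.

Fix $\theta>\frac12$. Choose $\vartheta$ with $\frac12<\vartheta<\min(\theta,1)$, and $\eta>0$ with $\theta(1-\eta)>\vartheta$. Let $\chi\ge0$ be a smooth function supported in $(-1,1)$ with $\min\dot\chi=\dot\chi(0)=-\vartheta$. Replacing $\chi(t)$ by $\delta\chi(t/\delta)$ for small $\delta$ preserves these properties and makes $\chi(0)$ small. So we may assume that
\[ a_1:=1\quad\text{and}\quad a_2:=e^{\chi(0)}-\vartheta\qquad\text{satisfy}\qquad0<a_2<\tfrac12<a_1. \]
In what follows, $L\ge5$ is a large parameter. Periodic functions and trigonometric polynomials have period $P=2L+1$, and integrals without limits extend over one period. Let $U$ be the set of periodic $C^1$ functions $s$ with
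\[ s(0)=0,\qquad\dot s>0\text{ on }[-L,L],\qquad|s(\pm1)|>1/K_0,\qquad\max|s|<K_0e^{L/2}. \]
The constant $K_0$ is fixed by the next lemma. The set $U$ is $C^1$-open among the periodic functions that vanish at $0$.

\begin{lemma}\label{pair}
There is a constant $K_0$, independent of $L$, such that $U$ contains trigonometric polynomials $s_1,s_2$ for which $(a_1s_1-\dot s_1)+(a_2s_2-\dot s_2)$ is constant.
\end{lemma}
\begin{proof}
For a smooth periodic $y$, put $s_1=\dot y-a_2y-C_1$ and $s_2=a_1y-\dot y-C_2$, with constants chosen so that $s_1(0)=s_2(0)=0$. In the sum in the statement, all terms involving $y$, $\dot y$ and $\ddot y$ cancel.

Let $y=e^{t/2}$ on $[-L,L]$. On $[L,L+1]$, interpolate from $e^{t/2}$ to $e^{(t-P)/2}$ with a fixed smooth step function. Then $y$ extends to a smooth periodic function, and $|y|+|\dot y|=O(e^{L/2})$. On $[-L,L]$ we have
\[ s_1=(\tfrac12-a_2)(e^{t/2}-1),\qquad s_2=\tfrac12(e^{t/2}-1). \]
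So $s_1,s_2\in U$ for a suitable $K_0$. This remains true when $y$ is replaced by a trigonometric polynomial that is sufficiently close in $C^2$.
\end{proof}

\begin{lemma}\label{react}
Let $L$ be sufficiently large. For all $s\in U$ and $a\in\{a_1,a_2\}$ there is a smooth periodic function $d$ with
\[ d\ge1,\qquad\dot d\ge-\vartheta d,\qquad d(0)+\dot d(0)/d(0)=a, \]
such that $\ell(t)=\int_0^td(\tau)s(\tau)\,d\tau$ is periodic and is positive on $(0,P)$.
\end{lemma}
\begin{proof}
We work on the period $[-L,L+1]$. Let $d_0=1$ if $a=a_1$, and $d_0=e^\chi$ if $a=a_2$. This function has the three displayed properties. Moreover $Q:=\int d_0|s|=O(Le^{L/2})$, uniformly in $s\in U$.

Choose a smooth $\zeta\ge0$ supported in $(1,L)$, with $\dot\zeta\ge-\vartheta$ everywhere and $\zeta\ge\vartheta(L-4)$ on $[2,3]$. Put $d_+=e^\zeta-1$ and $d_-(t)=d_+(t+L+1)$. The latter is supported in $(-L,-1)$. Since $\vartheta>\frac12$, for large $L$ we have
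\[ Q_\pm:=\int d_\pm|s|\ge\frac{e^{\vartheta(L-4)}-1}{K_0}\ge3Q. \]
Define
\[ d=d_0+\frac{2Q}{Q_+}\,d_++\frac{2Q+\int d_0s}{Q_-}\,d_- . \]
Both coefficients lie in $[0,1]$. On the support of $d_\pm$, the function $d$ is therefore a convex combination of $1$ and $1+d_\pm$ with constant weights. So $d$ also has the three displayed properties.

On $[-L,L]$ the function $s(t)$ has the sign of $t$. Hence the integral of $d\cdot s$ over a period vanishes, and $\ell$ is periodic. For the same reason $\ell>0$ on $[-L,L]\setminus\{0\}$. On $[L,L+1]$ we have $\ell\ge2Q-Q>0$.
\end{proof}

Fix such an $L$, and take $s_1,s_2$ from Lemma~\ref{pair}. Let $\cT$ be the finite-dimensional space of real trigonometric polynomials of degree at most $\max(\deg s_1,\deg s_2)$. A \emph{profile} is a triple $(x,s,d)$ of smooth periodic scalar functions such that
\begin{enumerate}
\item[(i)] $x>0$, $s\in\cT\setminus\{0\}$ and $\dot x=-d\,x\,s$,
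\item[(ii)] $d>1-\eta$ and $\dot d>-\theta(1-\eta)\,d$,
\item[(iii)] the function $q=x(1-s)$ has $\int q>0$,
\item[(iv)] $x$ is a trigonometric polynomial, of any degree.
\end{enumerate}
Its \emph{correlation} is the function $\Gamma(\tau)=\int s(t+\tau)q(t)\,dt$, which belongs to $\cT$. Multiplying $x$ by a positive constant gives another profile and multiplies $\Gamma$ by that constant.

\begin{lemma}\label{limit}
For $s\in U\cap\cT$ and $a\in\{a_1,a_2\}$, the function $as-\dot s$ is a limit of correlations of profiles.
\end{lemma}
\begin{proof}
Take $d$ and $\ell$ from Lemma~\ref{react}. For $\nu>0$ let $x_\nu=d(0)\,e^{-\nu\ell}/\int e^{-\nu\ell}$. Then $\dot x_\nu=-d\,x_\nu\,\nu s$, and so $q_\nu:=x_\nu(1-\nu s)=x_\nu+\dot x_\nu/d$. Modulo $P$, the function $\ell$ attains its minimum only at $0$. Hence $x_\nu$ converges weakly, as $\nu\to\infty$, to the point mass $d(0)$ at $0$. For every smooth periodic $\varphi$, integration by parts gives
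\[ \int\varphi\,q_\nu=\int x_\nu\Bigl(\varphi-\frac{\dot\varphi}{d}+\frac{\varphi\,\dot d}{d^2}\Bigr)\ \longrightarrow\ a\varphi(0)-\dot\varphi(0). \]
The choice $\varphi=1$ shows that $(x_\nu/\nu,\nu s,d)$ satisfies (i)--(iii) for large $\nu$. The choice $\varphi=s(\cdot+\tau)$ shows that the correlations of these triples converge to $as-\dot s$ pointwise, and hence in $\cT$.

It remains to approximate a triple $(x,s,d)$ satisfying (i)--(iii) by profiles. Choose trigonometric polynomials $y_j$ that converge in $C^1$ to the product $d\cdot x$. Then $\int y_js\to-\int\dot x=0$. Subtracting from $y_j$ a multiple of $s$ that tends to zero, we may assume $\int y_js=0$. Now $x_j(t)=x(0)-\int_0^ty_js$ is a trigonometric polynomial. We have $x_j\to x$ and $d_j:=y_j/x_j\to d$ in $C^1$, and $\dot x_j=-d_jx_js$. The inequalities in (i)--(iii) are strict, so $(x_j,s,d_j)$ is a profile for large $j$. Its correlation converges to that of $(x,s,d)$.
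\end{proof}

\begin{lemma}\label{cancel}
There is a finite non-empty family of profiles whose correlations add up to a constant.
\end{lemma}
\begin{proof}
We work in $\cT/\R$, that is, modulo constant functions. Let $\mathcal C$ be the convex hull of the correlations of all profiles. If $s$ is periodic and $a_1s-\dot s$ is constant, then $s$ is constant. So $s\mapsto a_1s-\dot s$ is a linear isomorphism from $\{s\in\cT:s(0)=0\}$ onto $\cT/\R$.

Since $U$ is open, Lemma~\ref{limit} shows that the closure of $\mathcal C$ contains a neighborhood of $a_1s_1-\dot s_1$. It also contains $a_2s_2-\dot s_2$, which is the opposite point by Lemma~\ref{pair}. Taking midpoints, we see that it contains a neighborhood of $0$. In finite dimensions, a convex set has the same interior as its closure. Hence $0\in\mathcal C$. The positive weights of a convex combination representing $0$ can be absorbed into the functions $x$.
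\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}, item 1]
Let $(x^k,s^k,d^k)$ be the profiles of Lemma~\ref{cancel}, with flows $q^k$ and correlations $\Gamma^k$. Choose an integer $N>\max_k(\deg s^k+\deg q^k)$. We introduce one variable of cost $1$ for each pair $i=(k,j)$ with $0\le j<N$. Let $x_i,s_i,d_i,q_i$ be the functions $x^k,s^k,d^k,q^k$ evaluated at $t+jP/N$, and put $v_i=1-s_i=q_i/x_i$. By (i), $\dot x_i=d_i(q_i-x_i)$. By (ii), $\dmin>1-\eta$ and the $d_i$ are $\theta$-admissible.

The average of a trigonometric polynomial of degree less than $N$ over $N$ equally spaced points equals its mean. Hence, for all $t$ and $t'$,
\[ v(t)^Tq(t')=\frac NP\sum_k\int\bigl(1-s^k(t+\tau)\bigr)q^k(t'+\tau)\,d\tau=\frac NP\sum_k\Bigl(\int q^k-\Gamma^k(t-t')\Bigr). \]
By Lemma~\ref{cancel}, this number is independent of $t$ and $t'$. It is positive, since it equals $\sum_iq_i(t)^2/x_i(t)$ for every $t$ and $q$ is not identically zero.

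Let the rows of $A$ be a basis of the span of all vectors $v(t)$. Then $b:=Aq(t')$ is non-zero and independent of $t'$. By (iii), the mean of $q$ over a period is a positive solution of $Af=b$, so the program is feasible. At every time, $Aq=b$ and $Rq=v$ lies in the row space of $A$. Thus $q(t)$ is the minimum energy solution for $x(t)$, and $x$ is a periodic solution of \eqref{dyn} in $G$. It is not constant, because $s\not\equiv0$.

Suppose that $Ax(t)=b$ for all $t$. Then $v^T\dot x=0$, and so
\[ \frac{d}{dt}\,\one^Tx=s^T\dot x=-\sum_id_ix_is_i^2 . \]
The right-hand side has a negative integral over a period, contradicting periodicity. Hence $x(t)\notin F$ for some $t$. By periodicity, $\limsup_{t\to\infty}\dist(x(t),F)>0$.
\end{proof}

{\footnotesize
\begin{thebibliography}{BBK{\etalchar{+}}19}

\bibitem[BBD$^+$13]{BBDKM} L.~Becchetti, V.~Bonifaci, M.~Dirnberger, A.~Karrenbauer, K.~Mehlhorn. Physarum can compute shortest paths: convergence proofs and complexity bounds. ICALP 2013, LNCS 7966, 472--483. Erratum, 2020.

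\bibitem[BBK$^+$19]{BBKKM} R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev, K.~Mehlhorn. Two results on slime mold computations. \emph{Theoret. Comput. Sci.} 773:79--106, 2019.

\bibitem[BMV12]{BMV} V.~Bonifaci, K.~Mehlhorn, G.~Varma. Physarum can compute shortest paths. \emph{J. Theoret. Biol.} 309:121--133, 2012.

\bibitem[Bon16]{Bon} V.~Bonifaci. On the convergence time of a natural dynamics for linear programming. arXiv:1611.06729.

\bibitem[FKKM19]{FKKM} E.~Facca, A.~Karrenbauer, P.~Kolev, K.~Mehlhorn. Convergence of the non-uniform directed Physarum model. arXiv:1906.07781, version of February 2020.

\bibitem[FZ68]{FZ} M.~Freedman, G.~Zames. Logarithmic variation criteria for the stability of systems with time-varying gains. \emph{SIAM J. Control} 6, 1968.

\bibitem[IJNT11]{IJNT} K.~Ito, A.~Johansson, T.~Nakagaki, A.~Tero. Convergence properties for the Physarum solver. arXiv:1101.5249.

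\bibitem[JZ12]{JZ} A.~Johannson, J.~Zou. A slime mold solver for linear programming problems. CiE 2012, 344--354.

\bibitem[KKM19]{KKM} A.~Karrenbauer, P.~Kolev, K.~Mehlhorn. Convergence of the non-uniform Physarum dynamics. arXiv:1901.07231, version of March 2020.

\bibitem[KS22]{KS} A.~Kharitenko, C.~W.~Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

\bibitem[MT93]{MT} A.~Megretski, S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control} 3, 1993.

\bibitem[NIU$^+$07]{NIU} T.~Nakagaki, M.~Iima, T.~Ueda, Y.~Nishiura, T.~Saigusa, A.~Tero, R.~Kobayashi, K.~Showalter. Minimum-risk path finding by an adaptive amoebal network. \emph{Phys. Rev. Lett.} 99:068104, 2007.

\bibitem[NYT00]{NYT} T.~Nakagaki, H.~Yamada, \'A.~T\'oth. Maze-solving by an amoeboid organism. \emph{Nature} 407:470, 2000.

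\bibitem[Pol63]{Pol} B.~T.~Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.} 3, 1963.

\bibitem[SC20]{SC} P.~Seiler, J.~Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468.

\bibitem[ST72]{ST} M.~K.~Sundareshan, M.~A.~L.~Thathachar. $L_2$-stability of linear time-varying systems: conditions involving noncausal multipliers. \emph{IEEE Trans. Automat. Control} 17:504--510, 1972.

\bibitem[Ste89]{Ste} G.~W.~Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112, 1989.

\bibitem[SV16]{SV} D.~Straszak, N.~K.~Vishnoi. On a natural dynamics for linear programming. ITCS 2016; arXiv:1511.07020.

\bibitem[TKN07]{TKN} A.~Tero, R.~Kobayashi, T.~Nakagaki. A mathematical model for adaptive transport network in path finding by true slime mold. \emph{J. Theoret. Biol.} 244:553--564, 2007.

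\bibitem[ZF68]{ZF} G.~Zames, P.~L.~Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6:89--108, 1968.

\end{thebibliography}}

\end{document}
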